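# A Sharp Spectral Gap Threshold for Moment Propagation in Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strongly parameters and auxiliary variables can be coupled before moment propagation stops correcting posterior variances. We consider regular posteriors of fixed dimension based on $n$ observations, exact moment updates, an unrestricted $q$-density for the auxiliary variables, and fixed points concentrated at the posterior scale $n^{-1/2}$. If the associated Gibbs sampler has spectral gap $\gamma$, every such Gaussian fixed point has total variation error $O((n\gamma)^{-1/2})$. We prove a matching lower bound as $\gamma\to0$ whenever the limiting third derivative of the log posterior is nonzero. In particular, for a suitable augmentation with $\gamma\asymp1/n$, the only such fixed point converges to any prescribed Gaussian with the wrong covariance. Failure also occurs for the Albert–Chib augmentation of a three-category ordinal probit model with no covariates, symmetric category frequencies and a compactly supported uniform prior. There the method is asymptotically correct in the usual parameters, but in the cell probabilities it inflates a variance by an explicit factor. Matching moments up to order $m$ moves the threshold to $n^{-(m-1)}$; the lower bound then requires a nondegeneracy condition and a small parameter set.

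**Keywords:** Approximate Bayesian Inference, Data Augmentation, Moment Propagation, Spectral Gap.

## 1 Introduction

Variational methods are a standard alternative to Markov chain Monte Carlo when simulation is too expensive (Blei et al., 2017). The simplest of them, mean field variational Bayes (MFVB), needs tractable full conditionals, which are often obtained by adding auxiliary variables. These variables leave the posterior unchanged, but they do change its approximation. The more information they carry about the parameters, the smaller the MFVB variances tend to be (Consonni and Marin, 2007).

Ormerod and Yu (2022) proposed moment propagation (MP) to restore the lost variance. They showed that it is exact for a jointly Gaussian posterior, however strong the dependence between the two blocks, and asymptotically correct for binary probit regression. A later version of their paper proves, under regularity conditions, that two-block MP variances have error $O_p(n^{-3/2})$ (Ormerod et al., Theorem 3). Ormerod and Yu close by asking when Gaussian $q$-densities give asymptotically correct answers, and when the parameterization and the choice of moments matter.

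Exactness for Gaussian posteriors suggests that MP is correct whenever the Bernstein–von Mises theorem holds. We show that this is false, and find the boundary in terms of the spectral gap $\gamma$ of the Gibbs sampler. For a jointly Gaussian posterior, MFVB recovers a fraction $\gamma$ of the variance in the worst direction, so it needs $\gamma\to1$. In regular models Gaussian MP needs only $n\gamma\to\infty$, and no weaker lower bound on the gap suffices.

Several earlier ideas are relevant. Li et al. (2017) proposed alternating a general Markov kernel with a projection onto a parametric family. Boyen and Koller (1998) bounded the error of projected filters using a mixing coefficient and an assumed bound on the projection errors along the trajectory. For linear projected equations, bounds in terms of the best approximation error go back to Céa (1964) and Tsitsiklis and Van Roy (1997), with lower bounds in Mou et al. (2023). Our upper bound is a nonlinear version of Céa's argument. The mechanism behind our lower bounds resembles locking in finite element methods (Babuška and Suri, 1992). The slow mixing of the ordinal sampler is well known (Cowles, 1996; Kamatani, 2014). The new point is that it changes the answer at an MP fixed point, so that further iterations cannot help.

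Our contributions are the following.

1. For exponential family $q$-densities, we bound the error of every two-block MP fixed point by an approximation error divided by $\sqrt\gamma$.
2. For regular models and MP of order $m$, we bound the error of fixed points at the posterior scale by $O(n^{-(m-1)/2}\gamma^{-1/2})$.
3. We construct augmentations attaining this bound as $\gamma\to0$. The construction needs a nondegenerate derivative of order $m+1$ and, for $m\ge3$, a small parameter set.
4. For a symmetric three-category ordinal probit model we compute the limiting MP variance. With equally frequent categories and a Gaussian $q$-density for the cell probabilities, the variance of the middle probability is 28% too large.

All results concern fixed points of exact moment updates. Section 2 sets up notation, Section 3 gives the general bound, Section 4 treats regular models, and Section 5 treats the ordinal probit model. Section 6 discusses limitations. Proofs are in the appendices.

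## 2 Data augmentation and moment propagation

We write $qf=\int f\,dq$ and $\mathrm{TV}(q,\pi)=\frac12\int|q-\pi|$. The positive constants $c,C$ do not depend on $n$ or on the augmentation, and may change between lines.

### 2.1 Data augmentation

Let $\pi$ be a positive posterior density on $\Theta\subseteq\mathbb R^d$. An *augmentation* is a joint law of $(\theta,a)$ with $\theta$-marginal $\pi$. Drawing $a$ given $\theta$, and then $\theta'$ given $a$, defines the Gibbs kernel $P$. The measure $\nu(d\theta,d\theta')=\pi(d\theta)P(\theta,d\theta')$ is symmetric. With $\Delta f=f(\theta')-f(\theta)$, the spectral gap is

$$
\gamma=\inf_f\frac{\frac12\nu[(\Delta f)^2]}{\mathbb V_\pi(f)}=\inf_f\frac{\mathbb E\,\mathbb V(f(\theta)\mid a)}{\mathbb V_\pi(f)}. \tag{1}
$$

Thus $1-\gamma$ is the squared maximal correlation of $\theta$ and $a$, a measure of the fraction of missing information (Liu et al., 1994). It is symmetric in the two blocks and invariant under reparameterization.

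### 2.2 Moment propagation

Let $\mathcal F$ be the polynomials of degree at most $m$, where $m\ge2$. MP of order $m$ uses densities $q$ on $\Theta$ with $\log q\in\mathcal F$. We call $m=2$ *Gaussian MP*; if $\Theta\ne\mathbb R^d$, the densities are restricted to $\Theta$.

As in Section 6.1 of Ormerod and Yu (2022), no parametric form is imposed on $q(a)=\int\pi(a\mid\theta)q(\theta)\,d\theta$. An iteration replaces $q$ by the member of the family whose moments up to order $m$ equal those of $qP$. Writing $g=q/\pi$, the fixed point condition is

$$
q(f-Pf)=\tfrac12\nu[\Delta g\,\Delta f]=0\qquad\text{for all }f\in\mathcal F. \tag{2}
$$

## 3 A bound for every fixed point

Our first result allows parametric $q$-densities for both blocks. Let a joint posterior of $(\theta_1,\theta_2)$ have marginal densities $\pi_1,\pi_2$ and gap $\gamma>0$. Let $\mathcal F_k$ be a linear space of functions of $\theta_k$ containing the constants. Let $q_k$ have the same support as $\pi_k$, with $\log q_k\in\mathcal F_k$, and put $\bar q_k=q_k(\theta_k)\pi(\theta_{-k}\mid\theta_k)$. The pair $(q_1,q_2)$ is an MP fixed point if $\bar q_1f$ and $\bar q_2f$ are finite and equal for all $f\in\mathcal F_1\cup\mathcal F_2$.

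**Result 1.** *Let $h_k$ be any functions with $\log\pi_k+h_k\in\mathcal F_k$. Every fixed point satisfies*

$$
\mathrm{TV}(q_k,\pi_k)^2\le\frac{(\bar q_1+\bar q_2)[(h_1-h_2)^2]}{8\gamma},\qquad k=1,2.
$$

**Remark:** If the true marginals belong to the two families, we may take $h_1=h_2=0$, and they are the only fixed point. This extends Appendix B of Ormerod and Yu (2022) to every joint posterior with Gaussian marginals and a positive gap.

## 4 Regular models

Let $\pi_n$ be a sequence of posteriors of fixed dimension with modes $\hat\theta_n$. MP is affine equivariant, so we use standardized coordinates $x=\sqrt n\,A_n(\theta-\hat\theta_n)$, ranging over a set $\mathcal X_n$. Write $\pi_n(x)\propto\exp\{-U_n(x)\}$ with $U_n(x)=n\ell_n(x/\sqrt n)$. We assume the following.

**(A1)** $c|x|^2\le U_n(x)\le C|x|^2$ on $\mathcal X_n$.

**(A2)** The sets $\mathcal X_n/\sqrt n$ contain a fixed ball about $0$, on which $\ell_n\to\ell$ in $C^{m+2}$. Also $\nabla^2\ell_n(0)=I$.

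By dominated convergence, $\pi_n\to N(0,I)$ in total variation.

Let $\bar U_n$ be the Taylor polynomial of $U_n$ of degree $m$ at $0$, and let $h_n=U_n-\bar U_n$. Let $H$ be the homogeneous term of degree $m+1$ in the Taylor series of $\ell$, and put $\eta=n^{-(m-1)/2}$. Taylor's theorem inside the ball, and (A1) outside it, give

$$
|h_n(x)|\le C\eta|x|^{m+1}\ \text{ on }\mathcal X_n,\qquad h_n/\eta\to H\ \text{ in }C^1\text{ on compact sets}. \tag{3}
$$

We call $q$ *$M$-local* if $q(x)\le M\exp(-|x|^2/M)$. A sequence is *local* if this holds for a fixed $M$. For Gaussians, this means that the standardized mean, covariance and inverse covariance are bounded.

**Remark:** The assumptions hold almost surely, for large $n$, in binary probit regression with a fixed Gaussian prior, bounded i.i.d. predictors with nonsingular second moment, and responses drawn from the model. Indeed, $-(\log\Phi)''$ lies in $(0,1)$ and is bounded away from zero on $(-\infty,0]$, and both labels have probabilities bounded away from zero. The uniform law of large numbers for half-spaces then bounds the Hessian above and below, giving (A1). Consistency of the mode and uniform convergence of derivatives give (A2).

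### 4.1 Upper bound

**Result 2.** *Assume (A1)–(A2) and fix $M$. For large $n$ and any augmentation with gap $\gamma>0$, every $M$-local fixed point of MP of order $m$ satisfies*

$$
\mathrm{TV}(q,\pi_n)\le C\,n^{-(m-1)/2}\gamma^{-1/2}.
$$

*If $m=2$ and $n\gamma_n\to\infty$, a local sequence of fixed points exists for all large $n$.*

For local sequences, convergence in total variation implies convergence of all standardized moments. So when $n\gamma_n\to\infty$, local Gaussian fixed points have asymptotically correct means and covariances in every parameterization satisfying (A1)–(A2).

### 4.2 Lower bound

Fix a vector $\mu$ and a positive definite matrix $\Sigma\ne I$. Let $u$ be the log density ratio of $N(\mu,\Sigma)$ to $N(0,I)$. Its quadratic part is $u_2(x)=\frac12x^T(I-\Sigma^{-1})x$. We need one more assumption.

**(A3)** $H$ is not a scalar multiple of a power of $u_2$. If $m\ge3$, then also $\mathcal X_n\subseteq\{|x|\le r_0\sqrt n\}$, where $r_0>0$ is sufficiently small in terms of $\ell$ and $\Sigma$.

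For Gaussian MP, (A3) says only that $\nabla^3\ell(0)\ne0$.

**Result 3.** *Assume (A1)–(A3). Let $\alpha_n\in(0,1]$ satisfy $\eta/\alpha_n\to0$, and let $q_n^*\propto\exp(\alpha_nu-\bar U_n)$ on $\mathcal X_n$. For every sufficiently large $M$ there is $c>0$ such that, for all large $n$, some augmentation of $\pi_n$ has gap*

$$
\gamma_n\ge c\,n^{-(m-1)}\alpha_n^{-2}
$$

*and has $q_n^*$ as its only $M$-local fixed point. Moreover, $\mathrm{TV}(q_n^*,\pi_n)\ge c\alpha_n$. If $\alpha_n=1$, then $q_n^*\to N(\mu,\Sigma)$, although $\pi_n\to N(0,I)$.*

Given any sequence $\gamma\to0$, take $\alpha_n=\min(1,\eta\sqrt{c/\gamma})$. Results 2 and 3 show that the largest error of an $M$-local fixed point, over augmentations with gap at least $\gamma$, is of exact order

$$
\min\{1,\ n^{-(m-1)/2}\gamma^{-1/2}\}.
$$

The posterior is given here, and only the augmentation is chosen. In particular, the lower bound for Gaussian MP applies to the binary probit posterior whenever its limiting third derivative is nonzero.

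## 5 Ordinal probit model

The augmentations in Result 3 are designed to make MP fail. We now show that a standard augmentation can do the same.

Following Albert and Chib (1993), let $a_i\sim N(\beta,1)$ independently. Let $y_i$ equal $1$, $2$ or $3$ according as $a_i\le0$, $0<a_i\le\tau$ or $a_i>\tau$. Denote the cell probabilities by $p_1,p_2,p_3$ and the counts by $n_1,n_2,n_3$. Suppose that

$$
(n_1,n_2,n_3)/n\to\left(\tfrac{1-p}2,\ p,\ \tfrac{1-p}2\right),\qquad 0<p<1.
$$

Put $k=\Phi^{-1}((1+p)/2)$. Give $(\beta,\tau)$ a uniform prior on a compact rectangle in $\mathbb R\times(0,\infty)$ with $(k,2k)$ in its interior.

The two blocks are $(\beta,\tau)$ and $a$. Given $(\beta,\tau)$, the $a_i$ are independent truncated normals. Given $a$, independently and subject to the prior rectangle,

$$
\beta\sim N(\bar a,1/n),\qquad \tau\sim\mathrm{Uniform}\Big(\max_{y_i=2}a_i,\ \min_{y_i=3}a_i\Big).
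$$

Define

$$
\rho=1-\frac{4\phi(k)^2}{1-p},\qquad \omega=4(1-\rho^2),\qquad v=\frac{(1-p)k}{4\phi(k)}.
$$

**Result 4.** *This augmentation has $\gamma_n\asymp1/n$. In each parameterization below, Gaussian MP has a local sequence of fixed points, and every such sequence satisfies $\mathbb V_{q_n}(p_2)/\mathbb V_{\pi_n}(p_2)\to V$.*

*(a) For $\theta=(\beta,\tau)$, we have $V=1$ and $\mathrm{TV}(q_n,\pi_n)\to0$.*

*(b) For $\theta=(p_1,p_3)$,*

$$
V=\left(1-\frac{p\,\omega v}{1+\omega v^2}\right)^{-1}>1. \tag{4}
$$

*(c) Let $z=\beta-\tau/2$. Every $V>1$ is attained by $\theta=(\tau-jz^2,z)$ for a suitable constant $j$ that does not depend on $n$.*

| $p$ | $1/3$ | $1/2$ | $2/3$ | $4/5$ |
|---|---|---|---|---|
| $V$ | 1.28 | 1.67 | 2.38 | 3.17 |

Table 1: The limiting variance ratio (4), rounded to two decimal places.

The sampler moves quickly along the level curves of $\tau$ and slowly across them. In the cell probabilities these curves bend by order $n^{-1/2}$ on the posterior scale, and the posterior skewness has the same order. Their product disturbs the variance by order $1/n$ per iteration, which is as large as the correction the sampler supplies.

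## 6 Conclusion

For local fixed points in regular models, Gaussian MP tolerates a fraction of missing information $1-\gamma$ whenever $n\gamma\to\infty$. At $\gamma\asymp1/n$, both the augmentation and the parameterization can change the limiting variance. Under (A3), each additional order of moments lowers the threshold by one power of $n$.

We have not studied convergence of the iteration, non-local fixed points, growing dimension, or the delta method approximations in Algorithm 6 of Ormerod and Yu (2022). For $m\ge3$, Result 2 does not assert that a fixed point exists. It would also be useful to know when a parameterization can be found that removes the error, as in Result 4(a).

## Appendix A: Proof of Result 1

Let $\pi$ be the joint law and $g_k=q_k/\pi_k$, so that $\bar q_k=g_k\pi$. Then $\log g_k=f_k+h_k$ with $f_k\in\mathcal F_k$. Put

$$
J=\pi[(g_1-g_2)(\log g_1-\log g_2)],\qquad \mathcal E^2=\tfrac12\pi[(g_1+g_2)(h_1-h_2)^2].
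$$

We may assume $\mathcal E<\infty$. For $a,b>0$ we have the elementary inequalities

$$
(a-b)^2\le\tfrac{a+b}{2}(a-b)\log\tfrac ab,\qquad 4(\sqrt a-\sqrt b)^2\le(a-b)\log\tfrac ab.
$$

The fixed point conditions remove $f_1-f_2$ from $J$. The first inequality and Cauchy–Schwarz then give

$$
J=\pi[(g_1-g_2)(h_1-h_2)]\le\sqrt J\,\mathcal E,
$$

so $J\le\mathcal E^2$. The second inequality and (1) give

$$
J\ge4\,\mathbb E\,\mathbb V(\sqrt{g_1}\mid\theta_2)\ge4\gamma\Big\{1-\Big(\int\sqrt{q_1\pi_1}\Big)^2\Big\}\ge4\gamma\,\mathrm{TV}(q_1,\pi_1)^2.
$$

The last step is Le Cam's inequality. The case $k=2$ is symmetric. ∎

We will also use this argument with $\nu$ as the joint law, $g_1=g(\theta)$ and $g_2=g(\theta')$. Let $\log g=f+h$, with $f$ integrable under $q$ and $qP$, and let $J=\nu[\Delta g\,\Delta\log g]$. Whether or not $q$ is a fixed point, the same steps give

$$
\nu[\Delta g\,\Delta f]\ge\sqrt J(\sqrt J-\mathcal E),\qquad J\ge8\gamma\,\mathrm{TV}(q,\pi)^2,\qquad \mathcal E^2\le2(q+qP)(h^2). \tag{5}
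$$

## Appendix B: Proof of Result 2

### B.1 Local densities

**Lemma 1.** *Uniformly over large $n$ and $M$-local $q$ with $\log q\in\mathcal F$:*

*(i) the coefficients of $\log q$ are bounded;*

*(ii) $q/\pi_n$ is bounded in $L^r(\pi_n)$ for some $r>1$;*

*(iii) each moment of $qP$ is bounded, whatever the augmentation.*

*Proof.* Suppose the coefficient norms diverge along a sequence. After division by these norms, a subsequence of the polynomials $\log q$ converges to a nonzero polynomial, whose zero set is null. Since $q\le M$, it follows that $q\to0$ almost everywhere. Dominated convergence contradicts $\int q=1$, proving (i).

By (A1), $\pi_n\ge ce^{-C|x|^2}$ on $\mathcal X_n$. So $\int q^r\pi_n^{1-r}$ is bounded when $r-1$ is small, proving (ii).

The density of $qP$ relative to $\pi_n$ is $Pg$, and $P$ is a contraction on $L^r(\pi_n)$. Hölder's inequality and (A1) give (iii). ∎

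### B.2 Accuracy and existence

For $M$-local $q$ in the family, $\log g=f+h_n$ with $f\in\mathcal F$. By (3) and Lemma 1, $\mathcal E\le C\eta$ in (5). At a fixed point $\nu[\Delta g\,\Delta f]=0$, so $8\gamma\,\mathrm{TV}(q,\pi_n)^2\le J\le C\eta^2$.

Now let $m=2$. Consider $q_f\propto\exp(-|x|^2/2+f)$, where $f$ is a quadratic without constant term whose coefficient vector lies in a small fixed closed ball about $0$. These densities are uniformly local. On the boundary sphere, $\mathrm{TV}(q_f,\pi_n)\ge c$ for large $n$.

If $n\gamma_n\to\infty$, then (5) gives $\nu[\Delta g\,\Delta f]>0$ on that sphere. So the continuous vector field with components $\nu[\Delta g\,\Delta f_i]$, where $f_i$ runs over the nonconstant monomials, points outward. By Brouwer's theorem it has a zero, which solves (2). ∎

## Appendix C: Proof of Result 3

We drop the index $n$ and put $\varepsilon=\eta/\alpha\to0$. We construct a sampler that mostly moves between points where $q^*/\pi$ is nearly equal.

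### C.1 The proposed fixed point

For $m=2$ we have $\bar U=|x|^2/2$. For $m\ge3$ we have $|\bar U-|x|^2/2|\le Cr_0|x|^2$. Since $\alpha u-|x|^2/2$ interpolates between two Gaussian log densities, $q^*$ is local when $r_0$ is small. For $\alpha=1$, it converges to $N(\mu,\Sigma)$ by dominated convergence.

Write $g=q^*/\pi=e^G$, where $G=\alpha u+h+\text{constant}$. Jensen's inequality gives $\pi G\le0\le q^*G$, so the constant is $O(\alpha)$. Hence $|G|\le C\alpha(1+|x|^{m+1})$, and $g$ is bounded above and below on compact sets. From $|q^*-\pi|\le|G|(q^*+\pi)$ we get

$$
|(q^*-\pi)f|\le C\alpha|f|,\qquad f\in\mathcal F, \tag{6}
$$

where $|f|$ is the norm of the nonconstant coefficients. On a fixed ball, $|q^*-\pi|\ge c|G|$. As $u$ is nonconstant and $h=o(\alpha)$ there, $\mathrm{TV}(q^*,\pi)\ge c\alpha$.

### C.2 Choosing pairs of points

Let $\mathcal S\subset\mathcal F$ consist of the polynomials in $u$, and fix a complement $\mathcal R$. Write each $f\in\mathcal F$ as

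$$
f=R+A(u)/\varepsilon,\qquad R\in\mathcal R,
$$

with $A$ a univariate polynomial. Call $(x,x')$ *admissible* if $u(x)=u(x')$ and $\nabla u$ vanishes at neither point. For such a pair define

$$
L_{x,x'}(R,A)=R(x')-R(x)-A'(u(x))\{H(x')-H(x)\}.
$$

We claim that if all these functionals vanish at $(R,A)$, then $R=0$ and $A'=0$.

In that case $W=R-A'(u)H$ takes equal values on admissible pairs. Choose a line along which $u=u_0+u_1t^2$ with $u_1\ne0$. On this line $W$ is even in $t$, so it equals $\tilde A(u)$ for some polynomial $\tilde A$. Every point with $\nabla u\ne0$ and $(u-u_0)/u_1>0$ forms an admissible pair with a point of the line. These points form a nonempty open set, so $W=\tilde A(u)$ everywhere.

If $A'\ne0$, then $A'(u)H$ has larger degree than $R$. Comparing terms of highest degree makes $H$ a multiple of a power of $u_2$, contrary to (A3). Hence $A'=0$ and $R\in\mathcal R\cap\mathcal S=\{0\}$, proving the claim.

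We may therefore choose $N=\dim\mathcal F-1$ admissible pairs $(x_k,x_k')$, independent of $n$, whose functionals $L_k$ define a norm

$$
\|f\|=\max_k|L_k(R,A)|
$$

on $\mathcal F$ modulo constants. Note that $|f|\le C\|f\|/\varepsilon$.

### C.3 The augmentation

Choose a vector $e_k$ orthogonal to neither $\nabla u(x_k)$ nor $\nabla u(x_k')$. On a small closed ball $B_k$ about $x_k$, the implicit function theorem gives a map

$$
T_kx=x+x_k'-x_k+\lambda_k(x)e_k,\qquad u(T_kx)=u(x),\qquad T_kx_k=x_k'.
$$

Its Jacobian determinant at $x_k$ is $e_k^T\nabla u(x_k)/e_k^T\nabla u(x_k')\ne0$.

Up to a constant, $G/\alpha=u+\varepsilon\{H+o(1)\}$ in $C^1$ on compact sets. Fix a small $\sigma>0$ and let $w\in[-\sigma\eta,\sigma\eta]^N$. For large $n$ there are maps $T_{k,w}$ of the same form, continuous in $w$, such that

$$
G(T_{k,w}x)=G(x)+w_k.
$$

They converge to $T_k$ in $C^1$, uniformly in $w$. For small enough balls they are therefore injective, with Jacobian determinants bounded away from zero.

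Along a pair $(x,T_{k,w}x)$ we have $\Delta u=\varepsilon\{w_k/\eta-\Delta H+o(1)\}$. Taking the balls and $\sigma$ small and $n$ large gives

$$
|\Delta f-L_k(R,A)|\le\tfrac12\|f\|\qquad\text{for all }x\in B_k,\ f\in\mathcal F. \tag{7}
$$

Thus $|\Delta f|\le\frac32\|f\|$ on every ball. On at least one ball, $\Delta f$ has constant sign and $|\Delta f|\ge\frac12\|f\|$.

Let $\chi_k$ be the law of $(x,T_{k,w}x)$ for $x$ uniform on $B_k$. Let $\chi$ be the sum of the $\chi_k$ and their reversals. For a small fixed $\kappa>0$, the marginal of $\kappa\chi$ is at most $\pi/2$. For $0<\delta\le\frac12$, define the law of $(x,a)$ as the sum of three parts:

- the measure $\delta\pi$, with $a=\emptyset$;
- the measure $\kappa\chi$, with $a$ the unordered pair $\{x,x'\}$;
- the rest of $\pi$, with $a=\{x\}$.

Off the diagonal, $\nu=\delta\,\pi\otimes\pi+\kappa\chi/2$. Hence $\gamma\ge\delta$. For any local $q$, condition (2) becomes

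$$
\delta(q-\pi)f+\frac\kappa2\sum_k\chi_k[\Delta(q/\pi)\,\Delta f]=0\qquad\text{for all }f\in\mathcal F. \tag{8}
$$

### C.4 Making $q^*$ a fixed point

Under $\chi_k$ we have $\Delta g=(e^{w_k}-1)g(x)$. For given $w$, consider the following linear equations in $v\in\mathbb R^N$:

$$
\frac\kappa2\sum_kv_k\,\chi_k[g(x)\Delta f]=-\delta(q^*-\pi)f\qquad\text{for all }f\in\mathcal F.
$$

By (7), $\max_k|\chi_k[g(x)\Delta f]|\ge c\|f\|$. By (6), the right side is at most $C\delta\alpha\|f\|/\varepsilon$ in absolute value. So there is a unique solution $v(w)$, continuous in $w$, with $|v(w)|\le C\delta\eta/\varepsilon^2$.

Take $\delta=c_0\varepsilon^2$, with $c_0$ small in terms of $\sigma$. Then $w\mapsto(\log(1+v_k(w)))_k$ maps $[-\sigma\eta,\sigma\eta]^N$ into itself. Brouwer's theorem gives a fixed point $w$. For this $w$, the density $q^*$ satisfies (8).

### C.5 Uniqueness

Let $q=q^*e^f$ be an $M$-local fixed point. By Lemma 1, $f$ has bounded coefficients. Since $q^*f\le0\le qf$, its constant term is $O(|f|)$. Thus $|e^f-1|\le C\|f\|/\varepsilon$ on compact sets.

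Subtract (8) for $q^*$ from (8) for $q$, using this $f$ as the test function:

$$
0=\delta(q-q^*)f+\frac\kappa2\sum_k\chi_k\Big[g(x)\big\{\Delta e^f+(e^{w_k}-1)(e^{f(x')}-1)\big\}\Delta f\Big].
$$

The first term is nonnegative because $f=\log(q/q^*)$. By (7), the terms containing $\Delta e^f\Delta f$ contribute at least $c\|f\|^2$. The remaining terms are at most $C\sigma(\eta/\varepsilon)\|f\|^2\le C\sigma\|f\|^2$ in absolute value. These constants depend on $M$ but not on $\sigma$. Choosing $\sigma$ small at the outset forces $\|f\|=0$, and so $q=q^*$. ∎

## Appendix D: Proof of Result 4

Here $m=2$ and $\varepsilon=n^{-1/2}$. Put $\varsigma=1/\{p(1-p)\}$.

### D.1 Standardized coordinates

Each parameterization is a smooth diffeomorphism on a neighbourhood of the prior rectangle. Up to constants, $-n^{-1}\log\pi_n$ converges with all derivatives to

$$
-p\log p_2-\tfrac{1-p}{2}\log\{(1-p_2)^2-(p_3-p_1)^2\}. \tag{9}
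$$

This has a unique, nondegenerate, interior minimum, so (A1)–(A2) hold. Its Hessian there, in the variables $(p_2,p_3-p_1)$, is $\mathrm{diag}(\varsigma,1/(1-p))$. Also,

$$
p_2=2\Phi(\tau/2)-1-\tfrac\tau2\phi(\tau/2)z^2+O(z^4),\qquad p_3-p_1=2\phi(\tau/2)z+O(z^3). \tag{10}
$$

Choose $x=(s,t)$ so that, at the mode, $ds$ is a positive multiple of $d\tau$ and $\partial t/\partial\beta>0$. By (9) and (10), at the mode,

$$
\varepsilon\,\partial s/\partial\tau\to\phi(k)\sqrt\varsigma,\qquad \varepsilon\,\partial t/\partial\beta\to\sqrt{1-\rho}.
$$

The symmetry $z\mapsto-z$ gives $H=K_0s^3+Kst^2$. In each case there is a function $\psi$ of $\tau$ alone such that

$$
\psi=s+\varepsilon B_n(x)+O(\varepsilon^2|x|^3)\quad\text{on }\mathcal X_n, \tag{11}
$$

where the quadratic forms $B_n$ converge to $Bt^2$.

In case (a), take $\psi=s$. Then $B=0$, and we denote the value of $K$ by $K_a$.

In case (b), take $\psi$ affine in $\Phi(\tau/2)$. Expanding (10) and (9) gives

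$$
B=\frac{k}{4\phi(k)}\sqrt{\frac{1-p}p},\qquad K=\sqrt{\frac p{1-p}}.
$$

In case (c), take $\psi$ affine in $\tau$. Then $B$ is a positive constant times $j$. Substituting (11) into the expansion for case (a) gives $K=K_a+B$.

### D.2 One step of the sampler

**Lemma 2.** *Let $\xi_n=\Delta\psi/\varepsilon$. Under $\nu$, the vector $(s,t,t',\xi_n)$ has bounded moments of all orders and converges in law to $(S,T,T',\xi)$. Here $S$, $(T,T')$ and $\xi$ are independent, $S,T,T'$ are standard normal, $\mathrm{corr}(T,T')=\rho$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=\varsigma$.*

*Proof.* Fix $x$, and put $E_2=n(\tau-\max_{y_i=2}a_i)$ and $E_3=n(\min_{y_i=3}a_i-\tau)$. In class $l\in\{2,3\}$, the latent density at $\tau$ is $\phi(\tau-\beta)/p_l$. So $E_2,E_3$ converge to independent exponentials with rate $\phi(k)$. In the limit, $n\Delta\tau$ is uniform on $(-E_2,E_3)$, with mean zero and variance

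$$
\mathbb E(E_2^2-E_2E_3+E_3^2)/3=\phi(k)^{-2}.
$$

This gives the limit of $\xi_n$. The latent densities are bounded below on bounded parts of their supports. Hence $\Pr(n|\Delta\tau|>r\mid\theta)\le2e^{-cr}$ uniformly on the rectangle, which with (A1) gives the moment bounds.

Given $\theta$, the mean of $\sum_i(a_i-\beta)$ is the derivative of the log likelihood with respect to $\beta$. So the mean of $\sqrt n(\bar a-\beta)$ tends to $-\sqrt{1-\rho}\,t$. Its variance tends to $1-\sum_l(\partial_\beta p_l)^2/p_l$ evaluated at $(k,2k)$, which equals $\rho$.

Condition also on $E_2,E_3$ and the indices attaining them. The remaining $a_i$ are independent truncated normals whose endpoints have moved by $O_p(1/n)$. The mean and variance of $\sum_ia_i$ change by $O_p(1)$. Lyapunov's theorem now gives

$$
\sqrt n\,\Delta\beta\Rightarrow N(-\sqrt{1-\rho}\,t,\ 1+\rho),
$$

asymptotically independently of $\xi_n$. Since $\Delta t=\sqrt{1-\rho}\,\sqrt n\,\Delta\beta+o_p(1)$, we get $t'\Rightarrow N(\rho t,1-\rho^2)$. Finally, integrate over $x$ using $\pi_n\to N(0,I)$. ∎

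### D.3 The fixed point equations as a regression

Write $q\propto\exp(-|x|^2/2+f)$, where

$$
f=bs-\lambda s^2/2+\varepsilon(r_1t+r_2st+r_3t^2),\qquad \vartheta=(b,\lambda,r_1,r_2,r_3)^T.
$$

Put

$$
D_n=\Big(\frac{\Delta s}{\varepsilon},\,-\frac{\Delta(s^2)}{2\varepsilon},\,\Delta t,\,\Delta(st),\,\Delta(t^2)\Big)^T,\qquad Y_n=\frac{\Delta h_n}\varepsilon.
$$

Then $\Delta\log g=\varepsilon(\vartheta^TD_n+Y_n)$. Let $\Lambda=\Delta g/\Delta\log g$, with $\Lambda=g(x)$ when $\Delta g=0$. This weight lies between $g(x)$ and $g(x')$. When the matrix below is invertible, (2) is equivalent to

$$
\vartheta=\vartheta^\sharp(q):=-\nu[\Lambda D_nD_n^T]^{-1}\nu[\Lambda D_nY_n]. \tag{12}
$$

Let $Z_1=T'-T$ and $Z_2=T'^2-T^2$. By (3), (11) and Lemma 2, $(D_n,Y_n)$ has bounded moments and converges in law to

$$
D=(\xi-BZ_2,\ -S(\xi-BZ_2),\ Z_1,\ SZ_1,\ Z_2)^T,\qquad Y=KSZ_2.
$$

The variables $\xi,Z_1,Z_2$ are mutually orthogonal, nonzero and independent of $S$, with $\mathbb EZ_2^2=\omega$. In particular, the components of $D$ are linearly independent.

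Take any local sequence $q_n$. By Lemma 1 we may pass to a subsequence along which $f$ converges. The weights $\Lambda$ then converge locally uniformly to a positive function, and they are bounded in $L^r(\nu)$ for some $r>1$. Uniform integrability shows that both expectations in (12) converge and that the limiting matrix is positive definite. Hence $\vartheta^\sharp(q_n)$ converges.

Suppose that the limit of $f$ is $bs-\lambda s^2/2$. Locality gives $\lambda>-1$. The limiting weight then only changes the law of $S$, to $N(b/(1+\lambda),1/(1+\lambda))$. Under this law, the limit of $\vartheta^\sharp$ minimizes

$$
\mathbb E(\tilde\vartheta^TD+Y)^2=\varsigma\,\mathbb E(\tilde b-\tilde\lambda S)^2+\mathbb EZ_1^2\,\mathbb E(\tilde r_1+\tilde r_2S)^2+\omega\,\mathbb E\{\tilde r_3-\tilde bB+(\tilde\lambda B+K)S\}^2.
$$

Minimizing over $\tilde r$ and $\tilde b$ gives $\tilde b=\tilde\lambda\,\mathbb ES$ and leaves $\mathbb V(S)\{\varsigma\tilde\lambda^2+\omega(\tilde\lambda B+K)^2\}$. Therefore

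$$
\lambda^\sharp\to\lambda^*:=-\frac{\omega BK}{\varsigma+\omega B^2},\qquad b^\sharp\to\frac{\lambda^*b}{1+\lambda}. \tag{13}
$$

### D.4 Limits and existence

For a local sequence of fixed points, $\vartheta=\vartheta^\sharp$ is bounded. So every limit of $f$ has the form just considered. Then (13) gives $\lambda=\lambda^*$ and $b=0$. Thus $q_n\to N(0,\mathrm{diag}(V,1))$ with $V=1/(1+\lambda^*)$. By (10), $p_2$ depends to first order only on $s$, so $V$ is the stated variance ratio.

For existence, suppose $\lambda^*>-1$ and consider the box

$$
|b|\le1,\qquad |\lambda-\lambda^*|\le\tfrac12\min(1,1+\lambda^*),\qquad |r_i|\le\varepsilon^{-1/2}.
$$

The corresponding densities are uniformly local for large $n$, and $\varepsilon r_i\to0$. By the subsequence argument above, uniformly on the box,

$$
\vartheta-\vartheta^\sharp=\Big(b\,\frac{1+\lambda-\lambda^*}{1+\lambda}+o(1),\ \ \lambda-\lambda^*+o(1),\ \ r+O(1)\Big).
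$$

This continuous field points outward on every face. The Poincaré–Miranda theorem gives a zero, which is a fixed point.

It remains to evaluate $\lambda^*$. In case (a), $\lambda^*=0$. In case (b), $\lambda^*=-p\omega v/(1+\omega v^2)$, which lies in $[-p,0)$ because $0<\omega\le4$. In case (c),

$$
\frac1{1+\lambda^*}=\frac{\varsigma+\omega B^2}{\varsigma-\omega BK_a}.
$$

On a half-line of values of $B$ where $BK_a\le0$, this is positive and continuous, equals $1$ at $B=0$, and tends to infinity. It therefore takes every value above $1$.

### D.5 The spectral gap

Using $\psi$ in (1), Lemma 2 gives $\gamma_n\le C/n$. For the reverse bound we use the standard conductance argument (Lovász, 1999), in the coordinates $(\beta,\tau)$.

On the rectangle, $-n_1\log\Phi(-\beta)-n_3\log\Phi(\beta-\tau)$ has Hessian at least $cnI$. The term $-n_2\log p_2$ is convex by Prékopa's theorem. Cousins and Vempala (2014) show that if a density is proportional to an $N(0,\sigma^2I)$ density times a log-concave function, then every measurable partition satisfies

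$$
\pi(S_3)\ge\frac{\log2}{\sigma}\,\mathrm{dist}(S_1,S_2)\,\pi(S_1)\pi(S_2).
$$

This applies with $\sigma\le Cn^{-1/2}$. Summing total variation distances over the independent $a_i$ also gives $\mathrm{TV}(P(\theta,\cdot),P(\theta',\cdot))\le Cn|\theta-\theta'|$.

For a set $E$, let $S_1=\{\theta\in E:P(\theta,E^c)<\frac14\}$ and $S_2=\{\theta\notin E:P(\theta,E)<\frac14\}$, and let $S_3$ be the remainder. Then $\mathrm{dist}(S_1,S_2)\ge c/n$ and $\nu(E\times E^c)\ge\pi(S_3)/8$.

If $\pi(S_1)<\pi(E)/2$ or $\pi(S_2)<\pi(E^c)/2$, then $\pi(S_3)\ge\pi(E)\pi(E^c)/2$. Otherwise we apply the isoperimetric inequality. In both cases,

$$
\nu(E\times E^c)\ge cn^{-1/2}\pi(E)\pi(E^c).
$$

By Cheeger's inequality (Lawler and Sokal, 1988), the gap is at least one eighth of the square of the coefficient $cn^{-1/2}$. Hence $\gamma_n\ge c/n$. ∎
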